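# A Short Proof of the Approximation Scheme for Minimum-Load k-Facility Location on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *minimum-load k-facility location* (MLkFL) problem, one opens $k$ facilities and assigns every client to one of them. The *load* of a facility is the sum of its distances to its clients, and the largest load is to be minimized. Ahmadian, Behsaz, Friggstad, Jorati, Salavatipour and Swamy showed that MLkFL has a polynomial-time approximation scheme (PTAS) on line metrics.

We give a short, self-contained proof of their theorem. It has two ingredients. First, we weight the facilities and let clients move to a nearby facility of least weighted distance. One application of the triangle inequality shows that, for suitable weights, the resulting solution is near-optimal and its short connections are nested. Second, we encode solutions as sums of integer vectors and search for one with a single recurrence over sparse partial sums. The proof needs no mixed-integer program, uncrossing argument or rounding theorem.

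## 1 Introduction

Most facility-location problems charge for the total or the largest client-facility distance. When each facility pays for serving its own clients, it is natural to minimize the largest bill of a facility instead. This is the *minimum-load k-facility location* (MLkFL) problem. It combines a choice of centers with a load-balancing problem, and it is strongly *NP*-hard even when all clients and facilities lie on a line [1].

Ahmadian et al. [1] obtained a PTAS for line metrics. They call a client-facility connection an *arm*, and first show that some near-optimal solution has no crossing small arms. To do so, they pass to a mixed-integer program, uncross its fractional arms case by case, and apply the rounding theorem of Shmoys and Tardos [10]. They then find such a solution by dynamic programming (DP). Their table has nine indices, four of which are vectors tied together by consistency conditions, and their recurrence has several cases.

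**Our results.** We give a simpler proof of the main theorem of [1]: for every constant $\varepsilon>0$, MLkFL on line metrics has a polynomial-time $(1+\varepsilon)$-approximation algorithm (Theorem 3.1). The setting is the same as in that theorem. Clients have unit demands, the client and facility sets are arbitrary, points may be colocated, and no more than $k$ facilities are opened. As in [1], the exponent of the running time is $O(1/\varepsilon^2)$. We use no outside result, and we do not revisit the results of [1] on trees and stars.

**Our techniques.** We keep the outline of [1], a structure theorem followed by a DP on intervals. We also take from [1] the scaling of distances, the division of arms into small and large, and the idea of counting large arms on a coarse grid. Both main steps are carried out differently.

For the structure theorem (Section 3.1), we give each open facility $f$ a weight $w_f$ and let each client $j$ choose, from a short-range list of options, a facility minimizing $w_f\,d(f,j)$. The weights maximize an explicit function, which immediately bounds the load from clients whose choice is unique. The rest follows from one observation. Moving away from a facility, once a facility of no greater weight has caught up with it, that facility stays ahead. This shows both that each facility receives at most four tied clients and that the small arms are nested. The assignment is integral from the start.

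For the algorithm (Sections 3.2 and 3.3), each point picks a vector from a menu, and a solution is certified by the fact that the vectors cancel. The DP adds sums over adjacent intervals and keeps only the results with few nonzero entries. Addition enforces all consistency conditions, so the DP never has to identify the nesting. The structure theorem serves only to show that enough sums are kept.

**Related work.** Even et al. [5] and Arkin et al. [2] studied MLkFL as *min-max star cover* and gave bicriteria algorithms when the clients and facilities coincide. Gamlath and Grinberg [6] removed that restriction. For general metrics and exactly $k$ facilities, the best ratio we know of is $O(k)$; see [7]. On the line, the PTAS of [1] was preceded by a quasi-polynomial scheme of Jorati [8]. We know of no earlier proof of the PTAS other than that of [1].

Our assignment rule is a local version of the multiplicatively weighted Voronoi diagram [3], and Lemma 3.4 is an elementary property of such diagrams. Carlsson and Devulapalli [4] showed that these diagrams minimize the maximum workload for fixed facilities and a continuous demand density, with dual variables as prices. Our weights play the same role: the function they maximize is a Lagrangian dual of an assignment LP. Giving each facility only a few undecided clients is reminiscent of the rounding of Lenstra, Shmoys and Tardos [9]. Our recurrence has the form of the Cocke–Younger–Kasami parsing algorithm [11].

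## 2 Problem definition

An instance consists of a set $\mathcal F$ of facilities, a set $\mathcal C$ of clients, and an integer $1\le k\le|\mathcal F|$. We treat $\mathcal F$ and $\mathcal C$ as disjoint, listing a location twice if it plays both roles. Their elements are the *points* $1,\dots,n$. These have rational positions $v_1\le\dots\le v_n$, and $d(i,j)=|v_i-v_j|$.

A *solution* is a set $F\subseteq\mathcal F$ of at most $k$ open facilities with an assignment $\sigma:\mathcal C\to F$. (Idle facilities can be added if exactly $k$ are required.) The pair $(\sigma(j),j)$ is an *arm* of length $d(\sigma(j),j)$. The *load* of $f\in F$ is the total length of its arms, and the *cost* of the solution is the largest load. We write $L^{opt}$ for the minimum cost.

## 3 A PTAS for line metrics

**Theorem 3.1** *For every constant $0<\varepsilon<1$, MLkFL on line metrics has a $(1+\varepsilon)$-approximation algorithm. Its running time is $(n/\varepsilon)^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

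As usual, it suffices to handle a given estimate of the optimum.

**Theorem 3.2** *Let $0<\delta\le 1/12$ with $1/\delta$ an integer. Given an MLkFL instance on a line and a rational $T>0$, one can either find a solution of cost at most $(1+14\delta)T$ or correctly report that $T<L^{opt}$. This takes time $(n/\delta)^{O(1/\delta^2)}$ times a polynomial in the input length.*

**Proof of Theorem 3.1:** We have $L^{opt}=0$ exactly when the clients occupy at most $k$ locations, each containing a facility. This case is solved directly. Otherwise, set $\delta=1/\lceil 17/\varepsilon\rceil$. Apply Theorem 3.2 with $T=t\delta D$ for every positive facility-client distance $D$ and every integer $1\le t\le n/\delta$, and return the best solution found.

When $D$ is the length of the longest arm of an optimal solution, $D\le L^{opt}\le nD$. So some trial has $L^{opt}\le T\le(1+\delta)L^{opt}$, and it yields cost at most $(1+14\delta)(1+\delta)L^{opt}\le(1+17\delta)L^{opt}\le(1+\varepsilon)L^{opt}$. ■

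The rest of the section proves Theorem 3.2. We begin by moving the points to distinct integers. Put
$$\eta=\delta T/n^2,\qquad v_i'=\lfloor v_i/\eta\rfloor+i,\qquad B=(1+1/\delta)\,n^2 .$$

**Lemma 3.3** *The integers $v'_i$ are strictly increasing. A solution of original cost at most $T$ has new cost at most $B-1$. A solution of new cost at most $\alpha B$ has original cost at most $\alpha(1+\delta)T$.*

**Proof:** For $i<j$, the number $v'_j-v'_i$ differs from $d(i,j)/\eta+(j-i)$ by less than 1. Hence
$$d(i,j)/\eta\;<\;v'_j-v'_i\;<\;d(i,j)/\eta+n .$$
The left inequality gives the first claim and, since $\eta B=(1+\delta)T$, also the third. By the right inequality, a load of at most $T$ becomes an integer smaller than $T/\eta+n^2=B$. ■

From now on, $v$ and $d$ refer to the new positions. Since $(1+12\delta)(1+\delta)\le1+14\delta$, our task is to find a solution of cost at most $(1+12\delta)B$ whenever one of cost at most $B-1$ exists.

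### 3.1 Structure of near-optimum solutions

An arm is *small* if its length is at most $\delta B/2$, and *large* otherwise. The *core* $C_f$ of an open facility $f$ consists of $f$ and the clients joined to it by small arms. Distinct cores are disjoint. Two cores *interleave* if each has a point strictly between two points of the other. A solution is *nested* if no two of its cores interleave.

**Lemma 3.4** *Let $f\ne g$ be facilities with weights $w_f\ge w_g>0$, and let $x,y$ be points with $x$ strictly between $f$ and $y$. If $w_g\,d(g,x)\le w_f\,d(f,x)$, then $w_g\,d(g,y)<w_f\,d(f,y)$.*

**Proof:** We have
$$w_g\,d(g,y)\;\le\; w_g\,d(g,x)+w_g\,d(x,y)\;\le\; w_f\,d(f,x)+w_f\,d(x,y)\;=\;w_f\,d(f,y).$$
Equality throughout would force $w_f=w_g$, and then both $x$ and $y$ would be equidistant from $f$ and $g$. But only one location on the line has this property. ■

**Theorem 3.5** *If there is a solution of cost at most $B-1$, then there is a nested solution of cost at most $(1+8\delta)B$.*

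**Proof:** Let $(F,\sigma^*)$ have cost at most $B-1$. Divide the line into half-open *blocks* of length $\delta B$, and call two points *near* if their blocks are equal or adjacent. Points at distance at most $\delta B$ are near, and near points are at distance less than $2\delta B$.

We give each client $j$ a set $N(j)\subseteq F$ of options that contains $\sigma^*(j)$. If $\sigma^*(j)$ is near $j$, we call $j$ *free* and let $N(j)$ consist of all facilities of $F$ near $j$. Otherwise we let $N(j)=\{\sigma^*(j)\}$. Note that free clients in the same block have the same options.

*The assignment.* For $w\in[1,\infty)^F$, define
$$\Phi(w)=\sum_{j\in\mathcal C}\ \min_{f\in N(j)}w_f\,d(f,j)\;-\;B\sum_{f\in F}w_f .$$
Bounding each minimum by its value at $\sigma^*(j)$ gives $\Phi(w)\le-\sum_f w_f$. As $\Phi$ is continuous, it therefore attains a maximum. Fix a maximizer $w$.

The *favorites* of $j$ are the facilities that attain the minimum for $j$, and $j$ is *tied* if it has more than one. Let $\sigma(j)$ be a favorite of $j$ of largest weight. We show that $(F,\sigma)$ is the required solution.

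*Untied clients contribute at most $B$ to each load.* Let $U$ be the total distance from $f$ to the clients whose only favorite is $f$. Raise $w_f$ by a sufficiently small $t>0$. The terms of these clients increase by $tU$ in total, and no other client's term decreases. So $\Phi$ changes by at least $t(U-B)$, and maximality gives $U\le B$.

*Tied clients contribute at most $8\delta B$ to each load.* Tied clients are free, so those assigned to $f$ lie in the block of $f$ or in an adjacent block. The point $f$ cuts these three blocks into four pieces. Suppose that one piece contains two tied clients $x,y$ assigned to $f$, with $x$ the closer to $f$. Let $g\ne f$ be another favorite of $x$. Then $w_g\le w_f$ by the choice of $\sigma(x)$, and $w_g\,d(g,x)=w_f\,d(f,x)$. Lemma 3.4 gives $w_g\,d(g,y)<w_f\,d(f,y)$. Since $g\in N(x)=N(y)$, this contradicts $\sigma(y)=f$. So $f$ has at most four tied clients, each at distance less than $2\delta B$.

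*The solution is nested.* Every client in a core is free, since the other clients keep arms longer than $\delta B$. Suppose that $C_f$ and $C_g$ interleave, and assume by symmetry that $w_f\ge w_g$. Some $x\in C_g$ lies between two points of $C_f$, and hence strictly between $f$ and a client $y\in C_f$. Then
$$d(f,x)\le\delta B/2\qquad\text{and}\qquad d(g,y)\le d(g,x)+d(x,y)\le\delta B .$$
Either $x=g$, or $x$ is a free client that is near $f$ and has $g$ as a favorite. In both cases $w_g\,d(g,x)\le w_f\,d(f,x)$, so Lemma 3.4 gives $w_g\,d(g,y)<w_f\,d(f,y)$. As $y$ is free and near $g$, this contradicts $\sigma(y)=f$. ■

The DP relies on one consequence of nesting. An *interval* is a nonempty set $[l,r]=\{l,\dots,r\}$ of consecutive points. It *splits* a core if it contains some but not all of the core's points. An interval is *good* if it splits at most one core.

**Lemma 3.6** *In a nested solution, every good interval $I$ with at least two points can be partitioned into two good intervals.*

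**Proof:** If $I$ splits no core, cut it after its first point. Only a core containing that point can be split by the two parts.

Otherwise $I$ splits exactly one core $C_f$. Choose $p\in C_f\cap I$ and $q\in C_f\setminus I$, and cut $I$ between $p$ and a neighbor of $p$ in $I$. Suppose that one of the parts splits another core $C_g$. Since $I$ does not split $C_g$, this core lies inside $I$ and meets both parts. So it has a point on each side of $p$, and one of these two points lies between $p$ and $q$. Thus $C_f$ and $C_g$ interleave, a contradiction. ■

### 3.2 Solutions as sums of vectors

Divide the line into half-open segments of length $\delta^2B$. A *cell* is the set of clients in one such segment, provided that this set is nonempty. For a facility $f$ and a cell $Q$, let $\bar d(f,Q)=\max_{j\in Q}d(f,j)$.

We use integer vectors with one coordinate for each facility, one for each cell, and an extra coordinate $0$. The unit vectors are written $e_f$, $e_Q$ and $e_0$. Each point $p$ has a *menu* $M_p$ of vectors.

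- The menu of a client $j$ in cell $Q$ consists of $e_Q$ and the vectors $d(f,j)\,e_f$ for $f\in\mathcal F$.
- The menu of a facility $f$ consists of the zero vector and all vectors
$$e_0-s\,e_f-\sum_Q m_Q\,e_Q,\qquad\text{where } s,m_Q\in\mathbb Z_{\ge0}\ \text{ and }\ s+\sum_Q m_Q\,\bar d(f,Q)\le(1+12\delta)B. \tag{1}$$

In words, a client either names its facility or joins the pool of its cell. An open facility accepts a total distance $s$ from the clients that name it, and takes $m_Q$ clients from the pool of each cell $Q$.

**Lemma 3.7** *Given vectors $z_p\in M_p$ with $\sum_{p=1}^n z_p=k'e_0$ for some $k'\le k$, one can construct a solution of cost at most $(1+12\delta)B$ in polynomial time.*

**Proof:** Open the facilities $f$ with $z_f\ne0$. Coordinate $0$ shows that there are $k'$ of them. Assign each client $j$ with $z_j=d(f,j)\,e_f$ to $f$. Coordinate $f$ sums to zero and distances are positive, so $f$ is open if it receives any such client, and these clients contribute exactly the amount $s$ chosen by $f$.

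Coordinate $Q$ also sums to zero, so the number of clients with $z_j=e_Q$ is the sum of the values $m_Q$ chosen by the open facilities. Distribute these clients arbitrarily, giving each facility its $m_Q$. Every load is then bounded by the inequality in (1). ■

### 3.3 The table and the recurrence

Call a vector *sparse* if it has at most $K=8/\delta^2+4$ nonzero entries, each of absolute value at most $2B$. There are at most $n+1$ coordinates, so the number of sparse vectors is at most
$$\big((n+1)(4B+1)\big)^K=(n/\delta)^{O(1/\delta^2)}.$$

The table stores a set $A[l,r]$ of sparse vectors for each interval. It is filled in order of increasing length:
$$A[p,p]=\{z\in M_p:\ z\text{ is sparse}\},$$
$$A[l,r]=\{z'+z'':\ l\le t<r,\ \ z'\in A[l,t],\ \ z''\in A[t+1,r],\ \ z'+z''\text{ is sparse}\}\qquad(l<r).$$

**Lemma 3.8** *If there is a nested solution of cost at most $(1+8\delta)B$, then $k'e_0\in A[1,n]$ for some $k'\le k$.*

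**Proof:** Let $(F,\sigma)$ be such a solution, and note that its loads are less than $2B$. We choose a vector $z_p$ for each point.

- A client $j$ with a small arm takes $d(\sigma(j),j)\,e_{\sigma(j)}$. A client with a large arm takes $e_Q$, where $Q$ is its cell.
- A closed facility takes $0$. An open facility takes the vector in (1) for which $s$ is the total length of its small arms and $m_Q$ is the number of its large arms ending in $Q$.

A facility has fewer than $2B/(\delta B/2)=4/\delta$ large arms, and $\bar d$ overestimates each by at most $\delta^2B$. So the left side of the inequality in (1) is at most $(1+8\delta)B+4\delta B$. Thus $z_p\in M_p$ for all $p$.

Write $z(I)=\sum_{p\in I}z_p$. We claim that $z(I)$ is sparse for every good interval $I=[l,r]$. Its entries are as follows.

- Entry $0$ is the number of open facilities in $I$.
- Entry $f$ is zero if $f$ is closed. If $f$ is open, only the points of $C_f$ contribute to this entry, and their contributions sum to zero. So the entry vanishes unless $I$ splits $C_f$, which happens for at most one $f$. Its absolute value is at most the load of $f$.
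- Each large arm $(f,j)$ with $j\in Q$ contributes $+1$ to entry $Q$ if $j\in I$, and $-1$ if $f\in I$. So this entry has absolute value at most $n$, and it vanishes unless some such arm has exactly one end in $I$. In that case the arm's closed segment contains $v_l$ or $v_r$, so $j$ is within distance $2B$ of $v_l$ or $v_r$. Each of these two windows of length $4B$ meets at most $4/\delta^2+1$ cells.

Altogether at most $2+2(4/\delta^2+1)=K$ entries are nonzero. Since $n\le 2B$, the claim follows.

By the claim and Lemma 3.6, induction on $r-l$ gives $z([l,r])\in A[l,r]$ for every good interval $[l,r]$. Finally, $[1,n]$ splits no core and contains both ends of every arm. So it is good, and $z([1,n])=|F|\,e_0$. ■

**Proof of Theorem 3.2:** Rescale the instance as in Lemma 3.3 and compute the table. Each base case is found by testing every sparse vector for membership in the menu, and every other entry by trying all $t$, $z'$ and $z''$. This takes the stated time.

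If $k'e_0\in A[1,n]$ for some $k'\le k$, tracing back through the recurrence gives vectors $z_p\in M_p$ with sum $k'e_0$. By Lemmas 3.7 and 3.3, we obtain a solution of original cost at most $(1+12\delta)(1+\delta)T\le(1+14\delta)T$.

Otherwise we report that $T<L^{opt}$. This is correct, because if $T\ge L^{opt}$, then Lemma 3.3, Theorem 3.5 and Lemma 3.8 together place such a vector in $A[1,n]$. ■

## 4 Conclusion

The PTAS for MLkFL on line metrics follows from two facts. Weighted distances produce a near-optimal nested solution, and such a solution can be assembled from intervals whose vector sums are sparse. The weights appear only in the analysis, and the algorithm itself is one recurrence.

The argument depends on the line, since an interval has only two ends and a tie has only two sides on which to occur. It does not answer the question raised in [1] of whether tree metrics admit a PTAS.
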